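\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathsf{X}}
\newcommand{\PZ}{\mathsf{Z}}

\title{Query trade-offs between training and testing\\ in Quantum Slow Feature Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum classifier of Kerenidis and Luongo can be rerun for every test point, or used once to extract a classical model. We ask what can be gained in between. A scheme makes $P$ queries to the training set before the test point is known, keeps any quantum state, and makes $T$ queries afterwards. We consider two balanced classes, well-conditioned data in dimension $d$, and test points with constant margin. If a query returns one entry of the data matrix, partial training is useless: $T=\Omega(d)$ unless $P=\Omega(d^{3/2})$. If a query returns a whole example and the slow feature is constant on each class, the optimal testing cost is $T=\tilde\Theta(\min\{d^{3/4},d^{3/2}/P\})$ for all $P\le d/\log d$. It is attained by a reusable quantum model. In the same setting, $M$ points arriving one at a time cost $\tilde\Theta(\min\{d^{3/4}\sqrt M,d\})$ queries in total. We also show that the assumption on the slow feature cannot be dropped. All bounds count queries, not gates.
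\end{abstract}

\section{Introduction}
A classifier pays once for training and then again for every test point. Quantum algorithms allow unusual divisions of this cost. Kerenidis and Luongo \cite{KL20} combined quantum Slow Feature Analysis (SFA) with their Frobenius Distance classifier, and reported a simulated accuracy of $98.5\%$ on MNIST. They discuss two ways of using it. One can skip training and run the whole algorithm for each test point. Or one can read out the slow features by tomography and never touch the data again.

Take two well-separated classes and dense, well-conditioned data in dimension $d$. The first option then costs $\tilde O(d)$ queries per point: a factor $\sqrt d$ for the block encoding, and another for projecting onto one of $d$ whitened directions. The second can be done with $\tilde O(d^{3/2})$ queries in total, using quantum least squares and tomography \cite{CGJ19,KP18}. It is natural to hope that cheaper, partial training would already speed up testing, especially if its result may remain quantum.

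The first result of this work rules this out when queries return entries of the data matrix (Theorem~\ref{thm:entry}). After $o(d^{3/2})$ training queries, a test point still costs $\Omega(d)$. This holds even if the only goal is to beat random guessing by a constant, on data where SFA is more than $98.5\%$ accurate.

The second result shows that partial training does help when queries return whole examples and the slow feature is constant on each class (Theorem~\ref{thm:upper}). The trained model consists of $r$ copies of a state that encodes the slow feature. It costs $\tilde O(\sqrt{rd})$ queries to prepare, it reduces the cost of a test point to $\tilde O(d/\sqrt r)$, and testing does not consume it.

Our main result is that this trade-off is optimal up to logarithmic factors, among all schemes and with unlimited quantum memory (Theorem~\ref{thm:lower}). It also gives the cost of classifying a stream of points in that setting (Corollary~\ref{cor}).

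We use two kinds of access to the data matrix $X$, both in superposition. An \emph{entry query} returns one entry. In our hard instances for entry queries, the absolute values of all entries are fixed in advance. A call to the QRAM for $X$ of \cite{KL20} then costs $O(1)$ entry queries, so the lower bound applies to that QRAM. An \emph{example query} returns a whole row. This is the natural unit when features are computed from a short record: in \cite{KL20}, up to $9138$ features are obtained from $36$ numbers by polynomial expansion. The derivative matrix $\dot X$ of SFA is a known linear image of $X$, so it can be queried and block encoded through $X$. We do not supply precomputed statistics of the data, such as stored partial norms of $\dot X$. Computing them counts as training.

\paragraph{Previous work}
The cost of producing a whole vector has been studied for regression \cite{CdW23}, mean estimation \cite{CHJ22} and eigenvectors \cite{CGdW25}. Row queries for linear algebra are studied in \cite{AG23}. At the other end, Gil-Fuster et al.\ \cite{GSJ26} determine the query cost of inference for a kernel model whose coefficients are already known. For $P=0$, our Theorem~\ref{thm:entry} is essentially the approximate counting bound \cite{NW99}. Dequantization of SFA is treated in \cite{CXB20}, and its limits for linear algebra in \cite{CHKO26}. Quantum preprocessing trade-offs are known for function inversion \cite{CGLQ20}. We know of no published bound for partially trained SFA or least-squares classifiers.

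Our main lower bound uses Zhandry's compressed oracle \cite{Zha19}. The recursion that counts partly known tuples comes from work on multicollisions and $k$-distinctness \cite{LZ19,Bel26}; see also \cite{AKV26}, and \cite{BKT18} for the exponent $3/4$. Those results bound the total cost of finding or detecting one tuple. We have to control a weak bias spread over all tuples, and to charge the two phases separately. Lemma~\ref{lem:two} does this. Our algorithm uses spectral gap amplification \cite{SB13}, annealing through a sequence of states \cite{WA08} and nondestructive estimation \cite{HW20}. An expensive setup followed by cheap steps also occurs in Belovs's $k$-distinctness algorithm \cite{Bel12}.

\paragraph{Slow Feature Analysis for two classes}
Let $X$ have rows $x_1,\dots,x_n\in\mathbb R^d$, sorted by label $y_i=\pm1$, with $n/2$ rows in each class. The data is centered, or has a constant feature. Put
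\[
B=\tfrac1nX^TX,\qquad w=\tfrac1nB^{-1}X^Ty,\qquad \theta=\tfrac1n\norm{y-Xw}^2 .
\]
SFA minimizes the mean squared difference of a linear feature $g$ over pairs from the same class, subject to zero mean and unit variance. If the class means of $g$ are $\pm\bar g$, this objective equals $\frac{2n}{n-2}(1-\bar g^2)$. For $\theta<1$ the minimizer is therefore $g=\ip{w}{\cdot}/\sqrt{1-\theta}$, with value $\frac{2n}{n-2}\theta$. In particular, $\theta=0$ says that the slow feature is constant on each class.

Let $s_\pm$ be the second moments of $g$ on the two classes. The Frobenius distances of \cite{KL20} from a test point $z$ to the classes are $\frac12\mp\ip wz/(s_\pm+g(z)^2)$. So the SFA classifier outputs $\operatorname{sign}\ip wz$.

For $\kappa\ge1$, call a training set \emph{$\kappa$-regular} if $\norm{x_i}^2\le d$ for all $i$ and $B\succeq\kappa^{-2}I$. Our hard instances also have $\norm B=O(1)$, so their condition number is $O(\kappa)$.

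A \emph{$(P,T)$-scheme} makes $P$ queries and keeps any quantum state. It then receives a classical description of a point $z$ with $\norm z^2\le d$, makes $T$ more queries, and outputs a label. It is \emph{correct} on a training set if it outputs $\operatorname{sign}\ip wz$ with probability at least $2/3$ whenever $|\ip wz|\ge1/4$. Lower bounds are proved along an infinite sequence of dimensions.

\paragraph{Quantum subroutines}
We need three known procedures.

\begin{theorem}[\cite{MNRS11,LC17,YLC14}]\label{thm:tools}
Let $W$ be a unitary with eigenvalues $e^{i\phi}$, $\phi\in(-\pi,\pi]$. The following can be done with error $\delta$.
\begin{enumerate}[(i)]
\item Multiply the eigenvectors with $\phi=0$ by a chosen phase and fix those with $|\phi|\ge\phi_0$, using $O(\phi_0^{-1}\log\frac1\delta)$ controlled calls to $W^{\pm1}$.
\item Multiply each eigenvector by $e^{i\cos\phi}$, using $O(\log\frac1\delta)$ such calls.
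\item Map $\psi$ to $\psi'$ up to a global phase, if $|\ip{\psi}{\psi'}|\ge1/2$, using $O(\log\frac1\delta)$ selective phase shifts of $\psi$ and $\psi'$.
\end{enumerate}
\end{theorem}

\section{Partial training with entry queries}\label{sec:entry}
Both of our main lower bounds use the following experiment. The training set depends on a uniformly random vector $h\in\{\pm1\}^m$, where $m\ge9$. Put $\epsilon=3/\sqrt m$. Draw a uniform label $y_0=\pm1$, and then, with fresh randomness, independent signs $u_1,\dots,u_m$ with $\E u_a=\epsilon y_0h_a$. The test point is a known function of $u$. The \emph{accuracy} of a scheme is the probability that it outputs $y_0$. The label is easy to find from $h$, because Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big[y_0\ip hu\le(3-t)\sqrt m\,\big]\le e^{-t^2/2}\qquad(t\ge0).
\end{equation}

For entry queries, take $d=m$ and $z=u$. Class $+1$ consists of $n/2$ independent vectors whose coordinates are independent signs with means $\epsilon h_a$. Class $-1$ consists of their negatives. Training and test points have the same distribution. Every feature has exactly zero mean and unit variance, as the preprocessing in \cite{KL20} requires.

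\begin{theorem}[Entry queries]\label{thm:entry}
On this distribution, for every even $n$, a $(P,T)$-scheme with entry queries has accuracy at most
\begin{equation}\label{eq:entry}
\frac12+11\sqrt{\frac{P}{d^{3/2}}}+\frac{18T}{d}.
\end{equation}
Let $d$ be large, and $n$ large in terms of $d$. With probability at least $0.999$, the training set is $2$-regular, has $\theta\le1/10$, and gives the SFA classifier accuracy above $98.5\%$. Every scheme that is correct on such sets has $P=\Omega(d^{3/2})$ or $T=\Omega(d)$. This last conclusion also holds for $O(1)$-regular sets with $\theta=0$.
\end{theorem}

Both thresholds are attained on this distribution, up to logarithms, when $n$ is large. Estimating every $h_a$ takes $\tilde O(d/\epsilon)=\tilde O(d^{3/2})$ queries. Estimating $\frac1{nd}\sum_iy_i\ip{x_i}{z}$ to within $1/d$ takes $O(d)$. The proof of the theorem is in Appendices \ref{app:two} and \ref{app:entry}.

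\section{A reusable quantum model}
Suppose that $\theta=0$. Every example is then a linear equation satisfied by $w$. Consider many copies of a state that encodes $w$. One example query lets us test whether \emph{any} of the copies violates that equation. We show that, as a result, reflecting about $r$ copies costs $\tilde O(\kappa\sqrt d)$ queries, whatever the value of $r$.

More copies take longer to prepare: we reach them through $\sqrt r$ intermediate states. But a measurement on $r$ copies is $\sqrt r$ times more sensitive to $\ip wz$, so testing needs fewer reflections.

\begin{theorem}[Reusable model]\label{thm:upper}
Let the training set be $\kappa$-regular with $\theta=0$, let $r\le d$ be odd, and let $0<\eta,\delta<1$. With
\[
P=\tilde O(\kappa\sqrt{rd})
\]
example queries one can prepare a model of $r\lceil\log_2(d+1)\rceil$ qubits. Using it, a point $z$ with $\norm z^2\le d$ is classified with
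\[
T=\tilde O\Big(\frac{\kappa^2d}{\eta\sqrt r}\Big)
\]
example queries. The same model serves $M$ adaptively chosen points. With probability at least $1-\delta$, all those with $|\ip wz|\ge\eta$ receive the label $\operatorname{sign}\ip wz$. The hidden factors are polylogarithmic in $d\kappa M/(\eta\delta)$ and do not depend on $n$.
\end{theorem}

Appendix \ref{app:upper} gives the algorithm and its analysis.

\section{The optimal trade-off with example queries}
To prove that Theorem \ref{thm:upper} is optimal, we split each hidden sign $h_a$ into $k$ shares whose product is $h_a$. Each training example reveals one randomly chosen share. The examples form chains of linear equations, so that the slow feature multiplies the shares together.

After $q$ queries, an algorithm has touched about half of the shares for only an $O(q^2/m^2)$ fraction of the signs. A new query meets one of these signs with amplitude $O(q/m)$. Testing has to accumulate total amplitude of order $\sqrt m$, in a direction that was unknown during training. This suggests the bound $qT=\Omega(m^{3/2})$, which we prove in Appendix \ref{app:lower}.

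\begin{theorem}[Example queries]\label{thm:lower}
Let $m$ be large, $k=2\lceil\log_2\log_2m\rceil+4$ and $d=mk+1$. There is an experiment as in Section \ref{sec:entry} with the following properties. The training set has $O(d\log d)$ centered examples, and with probability $1-o(1)$ it is $2k$-regular with $\theta=0$. The SFA classifier has accuracy above $98.5\%$. Every $(P,T)$-scheme with example queries has accuracy at most
\begin{equation}\label{eq:example}
\frac12+\frac{51(P+T)}{m}+\frac{144(P+T)T}{m^{3/2}}.
\end{equation}
A scheme that is correct on all $2k$-regular sets with $\theta=0$ has $P+T=\Omega(m)$ or $(P+T)T=\Omega(m^{3/2})$. If it is classical, it has $P+T=\Omega(d)$.
\end{theorem}

\paragraph*{Streams of test points.}
An \emph{online algorithm} receives $M$ points and must label each one before seeing the next. Each label must be correct in the sense defined above. The cost is the maximum total number of queries, including training.

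\begin{corollary}\label{cor}
Consider $\kappa$-regular training sets with $\theta=0$, where $5\log_2\log_2d\le\kappa\le\operatorname{polylog}d$.
\begin{enumerate}[(a)]
\item With example queries and $P\le d/\log d$, the least testing cost of a correct scheme is $\tilde\Theta(\min\{d^{3/4},d^{3/2}/P\})$. For some $P=\tilde O(d)$ it is zero.
\item With example queries, the online cost of $M$ points is $\tilde\Theta(\min\{d^{3/4}\sqrt M,d\})$.
\item With entry queries, the online cost is $\Omega(\min\{Md,d^{3/2}\})$.
\end{enumerate}
\end{corollary}

\paragraph*{The role of slowness.}
Theorem \ref{thm:upper} becomes false if its assumption on $\theta$ is removed.

\begin{proposition}\label{prop}
Let $d$ be large and $4/d\le\theta_0\le1$. A scheme with example queries that is correct on all $3$-regular sets with $\theta\le\theta_0$ has $P+T=\Omega(d\sqrt{\theta_0})$.
\end{proposition}

Appendix \ref{app:rest} proves the corollary and the proposition.

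\section{Discussion}
With entry queries, the two ways of using the classifier discussed in \cite{KL20} are, in the worst case, the only useful ones. With example queries and $\theta=0$, there is a whole curve $PT=\tilde\Theta(d^{3/2})$ of optimal schemes, for $d^{3/4}\le P\le d/\log d$. Classical algorithms have no such curve. In both settings, extracting the full model is optimal up to logarithms, on our hard instances, from about $\sqrt d$ online test points onwards.

The results have limits. Each step of our algorithm acts on all $r$ copies, so we claim no gain in gate count. In Theorem \ref{thm:lower}, unlike the main instance of Theorem \ref{thm:entry}, test and training points have different distributions. The features there are sparse, and we have not realized them as a polynomial expansion. Proposition \ref{prop} uses a worst-case test point.

Two questions remain. One is the exact trade-off for small positive $\theta$. The other is whether the curve can be reached when only classical information is kept between training and testing.

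\begin{thebibliography}{CGLQ20}
\bibitem[AG23]{AG23} S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
\bibitem[AKV26]{AKV26} A. Ambainis, M. Kokainis and J. Vihrovs. Elementary proofs of quantum lower bounds for element distinctness, $k$-sum and $k$-distinctness. arXiv:2610.32693.
\bibitem[Bel12]{Bel12} A. Belovs. Learning-graph-based quantum algorithm for $k$-distinctness. FOCS 2012.
\bibitem[Bel26]{Bel26} A. Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133.
\bibitem[BKT18]{BKT18} M. Bun, R. Kothari and J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. STOC 2018.
\bibitem[CdW23]{CdW23} Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. ICALP 2023.
\bibitem[CGdW25]{CGdW25} Y. Chen, A. Gily\'en and R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. SODA 2025.
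\bibitem[CGJ19]{CGJ19} S. Chakraborty, A. Gily\'en and S. Jeffery. The power of block-encoded matrix powers. ICALP 2019.
\bibitem[CGLQ20]{CGLQ20} K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.
\bibitem[CHJ22]{CHJ22} A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.
\bibitem[CHKO26]{CHKO26} S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
\bibitem[CXB+20]{CXB20} D. Chen, Y. Xu, B. Baheri et al. Quantum-inspired classical algorithm for slow feature analysis. arXiv:2012.00824.
\bibitem[GSJ+26]{GSJ26} E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert and M. J. Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214.
\bibitem[HW20]{HW20} A. Harrow and A. Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. SODA 2020.
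\bibitem[KL20]{KL20} I. Kerenidis and A. Luongo. Classification of the MNIST data set with quantum slow feature analysis. Phys. Rev. A 101, 062327, 2020. arXiv:1805.08837.
\bibitem[KP18]{KP18} I. Kerenidis and A. Prakash. A quantum interior point method for LPs and SDPs. arXiv:1808.09266.
\bibitem[LC17]{LC17} G. H. Low and I. Chuang. Optimal Hamiltonian simulation by quantum signal processing. Phys. Rev. Lett. 118, 010501, 2017.
\bibitem[LZ19]{LZ19} Q. Liu and M. Zhandry. On finding quantum multi-collisions. EUROCRYPT 2019.
\bibitem[MNRS11]{MNRS11} F. Magniez, A. Nayak, J. Roland and M. Santha. Search via quantum walk. SIAM J. Comput. 40(1), 2011.
\bibitem[NW99]{NW99} A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.
\bibitem[SB13]{SB13} R. Somma and S. Boixo. Spectral gap amplification. SIAM J. Comput. 42(2), 2013.
\bibitem[WA08]{WA08} P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. Phys. Rev. A 78, 042336, 2008.
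\bibitem[YLC14]{YLC14} T. Yoder, G. H. Low and I. Chuang. Fixed-point quantum search with an optimal number of queries. Phys. Rev. Lett. 113, 210501, 2014.
\bibitem[Zha19]{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\end{thebibliography}

\appendix
\section{A bound for schemes with two phases.}\label{app:two}
Consider the experiment of Section \ref{sec:entry}. We defer all measurements and hold the input in a \emph{purification}. This is a register with an initial state and commuting observables, whose joint distribution is that of the training set and $h$. Queries are controlled by these observables. Let $H_a$ be the $\pm1$-valued observable for $h_a$.

Suppose that this register also carries Hermitian operators $\Gamma_1,\dots,\Gamma_m$ with eigenvalues in $\{0,\pm1\}$, such that $\Gamma_a$ anticommutes with $H_a$ and commutes with $H_b$ and $\Gamma_b$ for $b\ne a$. Informally, $\Gamma_a=1$ means that $h_a$ is still unknown. Put $\alpha=\frac12\arcsin\epsilon\le\epsilon$ and
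\[
N=\sum_a\mathbf 1[\Gamma_a\ne1],\qquad J_u=\sum_au_aH_a\Gamma_a,\qquad R_u=e^{\alpha J_u}.
\]
The operator $J_u$ is anti-Hermitian, so $R_u$ is unitary.

\begin{lemma}\label{lem:two}
Let $\psi$ be the joint state after training. Write the testing circuit for $u$ as a product of unitaries $V_u=\cdots U_2U_1$, and let $\psi_t=U_{t-1}\cdots U_1\psi$. The accuracy is at most
\[
\frac12+2\alpha\sqrt{\bra\psi N\ket\psi}+\max_{u,y_0}\sum_t\norm{[U_t,R_{y_0u}]\psi_t}.
\]
\end{lemma}

\begin{proof}
Since $h$ is uniform, so is the pair $(y_0,u)$. Conditioning on this pair reweights the input by $\prod_a(1+\epsilon y_0u_ah_a)$. Define
\[
L_u=\prod_a(\cos\alpha+u_aH_a\sin\alpha),\qquad\text{so that}\qquad L_u^2=\prod_a(1+\epsilon u_aH_a).
\]
This operator commutes with the scheme. Hence the final state, given $(y_0,u)$, is the unit vector $V_uL_{y_0u}\psi$.

Compare it with $R_{y_0u}V_u\psi$. The unitary $R_{y_0u}$ acts only on the purification, so in this state the output does not depend on $y_0$ and has accuracy $1/2$. The true accuracy is therefore at most
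\[
\tfrac12+\E\norm{(L_{y_0u}-R_{y_0u})\psi}+\E\norm{[V_u,R_{y_0u}]\psi}.
\]
Telescoping bounds the last term by the sum in the statement.

For the middle term, $(H_a\Gamma_a)^2=-\Gamma_a^2$ gives
\[
R_u=\prod_a\big(1-\Gamma_a^2+\Gamma_a^2\cos\alpha+u_aH_a\Gamma_a\sin\alpha\big).
\]
Factors with different $a$ commute, so for uniform $u$,
\[
\E\,L_uR_u=\prod_a\big[(1-\Gamma_a^2+\Gamma_a^2\cos\alpha)\cos\alpha+\Gamma_a\sin^2\alpha\big].
\]
The $a$-th factor equals $1$, $\cos\alpha$ or $\cos2\alpha$ when $\Gamma_a$ equals $1$, $0$ or $-1$. These values are nonnegative and at least $1-2\alpha^2$. Thus $\E L_uR_u\succeq1-2\alpha^2N$, and $\E\norm{(L_u-R_u)\psi}^2\le4\alpha^2\bra\psi N\ket\psi$. Jensen's inequality finishes the proof.
\end{proof}

In each application, with probability at least $5/6$ the training set belongs to the stated family and $y_0\ip wz\ge1/4$. A correct scheme then has accuracy at least $5/9$.

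\section{The lower bound for entry queries.}\label{app:entry}
We prove Theorem \ref{thm:entry}. Let $A$ be the matrix of examples of class $+1$. An entry query to $X$ is an entry query to $A$.

\medskip\noindent{\em The accuracy bound.}
Take one qubit for each $a$ and one for each entry $(i,a)$, all in the state $\ket0$. With Pauli operators $\PX$ and $\PZ$, set
\[
H_a=\PX_a,\qquad\Gamma_a=\PZ_a,\qquad \hat A_{ia}=\sqrt{1-\epsilon^2}\,\PX_{ia}+\epsilon\,\PX_a\PZ_{ia}.
\]
The $H_a$ and $\hat A_{ia}$ commute and square to the identity. In the initial state $h$ is uniform. Given $h$, the $\hat A_{ia}$ are independent with means $\epsilon h_a$. So this is a purification.

In phase form, a query $O$ applies the identity or one $\hat A_{ia}$, as selected by the query register. Only the second term of $\hat A_{ia}$ fails to commute with $N$ and $J_u$. Hence
\[
\norm{[O,N]}\le\epsilon,\qquad\norm{[O,J_u]}\le2\epsilon,\qquad\norm{[O,R_u]}\le2\alpha\epsilon .
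\]
Initially $N=0$, so after training $\bra\psi N\ket\psi\le\epsilon P$. Lemma \ref{lem:two} bounds the accuracy by $\frac12+2\sqrt{\epsilon^3P}+2\epsilon^2T$, which gives \eqref{eq:entry}.

\medskip\noindent{\em The training set.}
Fix $d$ and $h$. As $n\to\infty$, almost surely
\[
B\to(1-\epsilon^2)I+\epsilon^2hh^T,\qquad w\to\frac{\epsilon h}{10-\epsilon^2},\qquad\theta\to\frac{1-\epsilon^2}{10-\epsilon^2}<\frac1{10}.
\]
There are finitely many test points. So \eqref{eq:hoeff} with $t=3$ shows that the SFA accuracy is eventually at least $1-e^{-9/2}>0.988$. With $t=2$, it shows that $y_0\ip wz\ge1/4$ with probability at least $1-e^{-2}>0.86$. A correct scheme thus has accuracy at least $5/9$, and \eqref{eq:entry} gives the claim.

\medskip\noindent{\em The case $\theta=0$.}
Take $A$ of size $m\times m$, with the same distribution and with columns $A_a$. Let $d=2m+1$. For each $a\in[m]$, class $+1$ contains the three rows
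\[
(0,\sqrt m\,e_a,0),\qquad(1,A_a,-\sqrt m\,e_a),\qquad(1,-A_a,\sqrt m\,e_a).
\]
Class $-1$ contains their negatives. The vector $w=(1,\mathbf1/\sqrt m,A^T\mathbf1/m)$ satisfies $Xw=y$. The quadratic form of $B$ at $(v_0,v',v'')$ is
\[
\tfrac23v_0^2+\tfrac13\norm{v'}^2+\tfrac23\big\lVert A^Tv'/\sqrt m-v''\big\rVert^2 .
\]
Given $h$, the mean of $A$ has norm $3\sqrt m$, and its entries are independent and bounded. So $\norm A=O(\sqrt m)$ with probability $1-o(1)$, and then all eigenvalues of $B$ are $\Theta(1)$.

For $z=(0,0,u)$, the variable $y_0\ip wz$ is a sum of $m$ independent terms, each with mean $\epsilon^2$ and second moment at most $\epsilon^2+1/m$. It has mean $9$ and variance at most $10$. By Chebyshev's inequality it is at least $1$ with probability at least $54/64>5/6$. An entry query to $X$ still needs at most one query to $A$, so \eqref{eq:entry} applies with $m$ in place of $d$. \qed

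\section{Construction of the reusable model.}\label{app:upper}
We prove Theorem \ref{thm:upper}. Since $Xw=y$, we have $w^TBw=1$ and $\norm w\le\kappa$. For $s\in[0,1]$, let $\omega_s\in\mathbb R^{d+1}$ be the unit vector in the direction $(sw/\kappa,1)$, and let $\Omega_s=\omega_s^{\otimes r}$. The model is $\Omega_1$.

\begin{lemma}\label{lem:reflect}
For all $r$ and $s$, a selective phase shift of $\Omega_s$ can be implemented with error $\delta$ using $O(\kappa\sqrt d\log\frac1\delta)$ example queries.
\end{lemma}

\begin{proof}
Let $a_i=(x_i,-sy_i/\kappa)$, and let $Q_i$ be the projector onto $a_i$. We have $a_i\perp\omega_s$ and $\norm{a_i}^2\le d+1$. The matrix $\frac1n\sum_ia_ia_i^T$ has $B$ as a principal submatrix. By interlacing, its second smallest eigenvalue is at least $\kappa^{-2}$. Hence
\begin{equation}\label{eq:gap}
\frac1n\sum_iQ_i\succeq\gamma\,(I-\omega_s\omega_s^T),\qquad\gamma=\frac1{\kappa^2(d+1)}.
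\end{equation}

On $r$ registers, define the projectors $\Pi_i=I-(I-Q_i)^{\otimes r}$ and their average $\bar\Pi$. Each $\Pi_i$ commutes with $\omega_s\omega_s^T$ acting on any one register. So $\bar\Pi$ preserves the $2^r$ subspaces that specify which registers are orthogonal to $\omega_s$. One of these is spanned by $\Omega_s$, and $\bar\Pi\Omega_s=0$. In each of the others, some register $l$ is orthogonal to $\omega_s$. Since $\Pi_i$ dominates $Q_i$ acting on register $l$, inequality \eqref{eq:gap} gives $\bar\Pi\succeq\gamma$ there. The gap is thus at least $\gamma$ for every $r$.

Let $\ket+$ be the uniform superposition over $[n]$, and put
\[
W=(2\ket+\!\bra+-I)\Big(I-2\sum_i\ket i\!\bra i\otimes\Pi_i\Big).
\]
This costs two example queries. Let $\xi$ be an eigenvector of $\bar\Pi$ with eigenvalue $\lambda$. By Jordan's lemma, $\ket+\xi$ is a combination of eigenvectors of $W$ with phases $\pm2\arcsin\sqrt\lambda$. Apply Theorem \ref{thm:tools}(i) with $\phi_0=2\sqrt\gamma$.
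\end{proof}

\noindent{\em Training.}
The state $\Omega_0$ is known. The angle between $\omega_0$ and $\omega_s$ is $\arctan(s\norm w/\kappa)$, a $1$-Lipschitz function of $s$, and all the $\omega_s$ lie in one plane. Increase $s$ from $0$ to $1$ in $\lceil\sqrt r\rceil$ equal steps. Consecutive states have overlap at least $(1-\frac1{2r})^r\ge\frac12$. Theorem \ref{thm:tools}(iii) and Lemma \ref{lem:reflect} therefore prepare $\Omega_1$ with $\tilde O(\kappa\sqrt{rd})$ queries.

\medskip\noindent{\em Testing.}
Regard $z$ as a vector of $\mathbb R^{d+1}$, and let $S=(ze_{d+1}^T+e_{d+1}z^T)/\sqrt d$. Then $\norm S\le1$ and
\[
\mu:=\omega_1^TS\omega_1=\frac{2\ip wz}{\kappa\sqrt d\,(1+\norm w^2/\kappa^2)}.
\]
So $\mu$ has the sign of $\ip wz$, and $|\mu|\ge|\ip wz|/(\kappa\sqrt d)$. Consider the Hermitian contraction
\[
G=\sum_{o\in\{\pm1\}^r}\operatorname{maj}(o)\bigotimes_{l=1}^r\frac{I+o_lS}2 .
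\]
Its expectation $b(\mu)$ in $\Omega_1$ is the mean of the majority of $r$ independent signs with mean $\mu$. The function $b$ is odd, and
\[
b'(\mu)=r\binom{r-1}{(r-1)/2}2^{1-r}(1-\mu^2)^{(r-1)/2}.
\]
This is nonnegative, and is $\Omega(\sqrt r)$ for $|\mu|\le1/\sqrt r$. Since $r\le d$, a margin of $\eta$ implies $|b|\ge b_0$ for a known $b_0=\Omega(\eta\sqrt{r/d}/\kappa)$.

Adding one qubit, define
\[
W'=\big(2\ket{0,\Omega_1}\!\bra{0,\Omega_1}-I\big)\begin{pmatrix}G&\sqrt{I-G^2}\\ \sqrt{I-G^2}&-G\end{pmatrix}.
\]
The second factor is a reflection that needs no queries. The first is supplied by Lemma \ref{lem:reflect}. The state $\ket{0,\Omega_1}$ is a combination of eigenvectors of $W'$ with phases $\pm\arccos b$. Let $U$ be obtained from $W'$ by Theorem \ref{thm:tools}(ii). Both phases have cosine $b$, so
\[
U\ket{0,\Omega_1}=e^{ib}\ket{0,\Omega_1}.
\]
Phase estimation finds $b$ to within $b_0/2$ with $\tilde O(1/b_0)$ calls to $U$. It leaves the eigenvector unchanged, whether or not $z$ has a margin. The cost is $\tilde O(\kappa\sqrt d/b_0)=\tilde O(\kappa^2d/(\eta\sqrt r))$.

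\begin{algorithm}[H]
\caption{Slow feature classification with a reusable model}
\begin{algorithmic}[1]
\Require Example queries to a $\kappa$-regular training set with $\theta=0$; parameters $r,\eta,\delta,M$.
\Ensure A label for each of $M$ test points.
\State Prepare $\Omega_0$ and move it to $\Omega_1$ in $\lceil\sqrt r\rceil$ steps.
\For{each test point $z$}
\State Estimate the phase $b$ of $U$ on $\ket{0,\Omega_1}$ to within $b_0/2$.
\State Output the sign of the estimate and keep $\Omega_1$.
\EndFor
\end{algorithmic}
\end{algorithm}

Give each phase estimation failure probability $\delta/(2M)$, and make the errors of all subroutines sum to at most $\delta/2$. This costs only logarithmic factors. The ideal procedure returns the model exactly after each point, so the guarantee also holds for adaptively chosen points. \qed

\section{The lower bound for example queries.}\label{app:lower}
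We prove Theorem \ref{thm:lower}. Write $k=2\ell$, so that $2^{2-\ell}\le1/\log_2m$.

\medskip\noindent{\em The training set.}
For $p=(a,j)\in[m]\times[k]$, draw independent uniform signs $s_p$, called shares. Let $h_a=\prod_js_{a,j}$. Independently, draw a uniformly random function $F:[n']\to[m]\times[k]$, where $n'$ is a large constant times $d\log d$.

Index the coordinates by $0$ and by the pairs $(a,j)$. If $F(i)=(a,j)$, then $i$ contributes two rows to class $+1$:
\[
e_0\pm\sqrt{mk/2}\,\big(s_{a,j}e_{a,j}-e_{a,j-1}\big)\quad\text{if }j\ge2,\qquad\quad \sqrt d\,s_{a,1}e_{a,1}\ \text{(twice)}\quad\text{if }j=1 .
\]
Class $-1$ contains the negatives of these rows. All rows have squared norm $d$. We have $Xw=y$ for
\[
w_0=1,\qquad w_{a,j}=s_{a,1}\cdots s_{a,j}/\sqrt d .
\]

With probability $1-o(1)$, each pair occurs in $F$ between $1/2$ and $2$ times its expected number of times. Then $B$ is within a factor $2$ of its mean over $F$. After a change of signs of the coordinates, the quadratic form of this mean is
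\[
\Big(1-\frac1k\Big)v_0^2+\sum_a\Big(\frac d{mk}v_{a,1}^2+\frac12\sum_{j\ge2}(v_{a,j}-v_{a,j-1})^2\Big).
\]
By Cauchy--Schwarz it lies between $\norm v^2/(2k^2)$ and $4\norm v^2$. The set is therefore $2k$-regular, with $\norm B\le8$.

The test point is $z=\sqrt{d/m}\sum_au_ae_{a,k}$. It satisfies $\norm z^2=d$ and $\ip wz=\ip hu/\sqrt m$. By \eqref{eq:hoeff}, the SFA classifier has accuracy above $98.5\%$, and a correct scheme has accuracy at least $5/9$.

\medskip\noindent{\em The purification.}
Each share has a qubit, initially $\ket0$, and $s_p$ is the observable $\PX_p$. Thus $H_a=\prod_j\PX_{a,j}$. Each $i\in[n']$ has a cell with basis $\{\bot\}\cup([m]\times[k])$, initially $\ket\bot$. On cell $i$, put
\[
\ket v=\frac1{\sqrt2}\Big(\ket\bot-\frac1{\sqrt{mk}}\sum_p\ket p\Big),\qquad C_i=I-2\ket v\!\bra v .
\]
The reflection $C_i$ exchanges $\ket\bot$ with the uniform superposition. The observable $F(i)$ is the content of the cell after applying $C_i$.

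A query factors as $CO_0C$. Here $C$ applies $C_i$ to the cell named by the query register. The unitary $O_0$ reads the content $p$ of that cell and the value of $\PX_p$, and writes the requested row into the answer register. It does nothing on $\bot$.

In the computational basis, call a share \emph{free} if no cell contains its index. Let $f_a^0$ and $f_a^1$ count the free shares of $h_a$ whose qubits are $0$ and $1$. Define
\[
\Gamma_a=\mathbf1[f_a^0>\ell]-\mathbf1[f_a^1>\ell].
\]
The operator $H_a$ exchanges $f_a^0$ with $f_a^1$ and leaves the other counts unchanged. So the conditions of Appendix \ref{app:two} hold. We also use
\[
N_j=\#\{a:f_a^0\le k-j\},\qquad N'=\#\{a:\max(f_a^0,f_a^1)\le\ell+1\}.
\]
We have $N_0=m$, $N=N_\ell\le N_{\ell-1}$ and $N'\le N_{\ell-1}$. The count $N'$ commutes with every $H_a$ and $\Gamma_a$, and hence with $J_u$.

The unitary $O_0$ changes no cell and acts on no free share. So it commutes with all the $f_a^0$ and $f_a^1$. It also commutes with the $H_a$, and therefore with $R_u$. Only the gates $C$ need to be analysed.

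\begin{lemma}\label{lem:comm}
For every state $\xi$, every $u$ and $1\le j\le k$,
\[
\norm{[C,N_j]\xi}^2\le\frac8m\bra\xi N_{j-1}\ket\xi,\qquad\norm{[C,J_u]\xi}^2\le\frac8m\bra\xi N'\ket\xi .
\]
\end{lemma}

\begin{proof}
All these operators preserve the query register, so fix the queried cell $i$. Let $(S,D)$ be $(N_j,N_{j-1})$ or $(J_u,N')$. A superscript $-$ denotes an operator evaluated as if cell $i$ held $\bot$. Write
\[
S=S^-+\Delta,\qquad\Delta=\sum_p\ket p\!\bra p_i\otimes\Delta_p .
\]
Putting $p=(a,j')$ into the cell lowers at most one of $f_a^0,f_a^1$, by one, and changes no other count. In particular, $D^-\preceq D$.

For $S=N_j$, the operator $\Delta_p$ is a projector supported where $(f_a^0)^-=k-j+1$. For $S=J_u$, it is $u_aH_a$ times the change in $\Gamma_a$. That change has absolute value at most $1$, and vanishes unless $\max(f_a^0,f_a^1)^-=\ell+1$. In both cases $a$ is counted by $D^-$ on the support of $\Delta_p$. Each $a$ has $k$ shares, so
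\[
\sum_p\Delta_p^\dagger\Delta_p\preceq kD^- .
\]

Both $C_i$ and $\Delta$ commute with $D^-$. Restrict to an eigenspace $D^-=t$. Since $|\langle p|v\rangle|^2=1/(2mk)$, we have $\norm{\Delta\ket v\!\bra v}^2\le t/(2m)$ there. Moreover $\Delta^\dagger=\pm\Delta$, and $C_i$ commutes with $S^-$. Hence
\[
\norm{[C_i,S]}=2\norm{[\ket v\!\bra v,\Delta]}\le4\sqrt{t/(2m)}
\]
on that eigenspace. Square, sum over the eigenspaces, and use $D^-\preceq D$.
\end{proof}

\noindent{\em Counting.}
Let $q=P+T$ and $\beta=6q/m$. We may assume $1\le q\le m/6$, since otherwise \eqref{eq:example} is trivial. Fix $u$, and run training followed by $V_u$ from the initial purification. These are the states that occur in Lemma \ref{lem:two}. Let $m\nu_j$ be the largest expectation of $N_j$ during this run, including the moments between the three factors of a query.

For $j\ge1$, this expectation starts at zero. It changes only at the $2q$ gates $C$, each time by at most $\norm{[C,N_j]\xi}$, where $\xi$ is the current state. By Lemma \ref{lem:comm},
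\[
\nu_j\le\frac{2q}m\sqrt{8\nu_{j-1}}\le\beta\sqrt{\nu_{j-1}},\qquad\nu_0=1 .
\]
Induction gives $\nu_j\le\beta^{2-2^{1-j}}$. As $\beta\ge1/m$ and $2^{2-\ell}\le1/\log_2m$,
\begin{equation}\label{eq:count}
\nu_{\ell-1}\le2\beta^2 .
\end{equation}

\medskip\noindent{\em The accuracy bound.}
By \eqref{eq:count}, the training term of Lemma \ref{lem:two} is at most $2\epsilon\beta\sqrt{2m}\le51q/m$. For the testing term, put $J=J_{y_0u}$ and use
\[
[C,e^{\alpha J}]=\alpha\int_0^1e^{(1-\tau)\alpha J}\,[C,J]\,e^{\tau\alpha J}\,d\tau .
\]
The unitary $e^{\tau\alpha J}$ preserves the expectation of $N'$. So by Lemma \ref{lem:comm} and \eqref{eq:count}, each gate $C$ contributes at most $\alpha\sqrt{8\nu_{\ell-1}}\le4\epsilon\beta$. Testing contains $2T$ such gates, which contribute at most $144qT/m^{3/2}$ in total. This proves \eqref{eq:example}. Comparing with $5/9$ gives the bound for correct schemes.

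\medskip\noindent{\em Classical schemes.}
Compare with the experiment in which $(y_0,u)$ is uniform and independent of the training set, where the accuracy is $1/2$. After $q$ classical queries, at most $q/k$ signs $h_a$ have had all their shares read. The others remain independent and uniform. The likelihood ratio of the transcript is therefore the product of $1+\epsilon y_0u_ah_a$ over the completed signs. When a sign is completed, its factor has conditional mean $1$ and second moment $1+\epsilon^2$. So the ratio has variance at most $e^{9q/(mk)}-1$, and accuracy $5/9$ requires $q=\Omega(d)$. \qed

\section{Streams and positive slowness.}\label{app:rest}
\begin{proof}[Proof of Corollary \ref{cor}]
(a) The lower bound is Theorem \ref{thm:lower}, since $2k\le\kappa$ for large $d$ and $P=o(m)$. Theorem \ref{thm:upper} with $r\approx\sqrt d$, run entirely in the testing phase, gives $T=\tilde O(d^{3/4})$. For $P\ge d^{3/4}$, the largest odd $r$ allowed by the training budget is $\tilde\Omega(P^2/d)$, which gives $T=\tilde O(d^{3/2}/P)$. Finally, by the matrix Chernoff bound, $O(\kappa^2d\log d)$ random examples span $\mathbb R^d$ with high probability. They then determine $w$.

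(b), (c) For the upper bound, take $r\approx M\sqrt d$ if $M\le\sqrt d$, and otherwise find $w$ as in (a).

For the lower bounds, take an online algorithm of cost $Q$ and choose $j\in[M]$ uniformly. As training, run its first $j-1$ rounds on test points built from uniform sign vectors. As testing, run round $j$ on the real test point, and stop it if it tries to make more than $cQ/M$ queries.

If $u$ were also uniform and independent of $h$, this stop would have probability at most $1/c$, by Markov's inequality. Given $h$ and $y_0$, the density of the real $u$ has second moment $(1+\epsilon^2)^m\le e^9$. By Cauchy--Schwarz, the stop has probability at most $\sqrt{e^9/c}$. For a large constant $c$ we obtain a $(Q,cQ/M)$-scheme with accuracy at least $0.54$. Now \eqref{eq:example} gives (b), and the instance with $\theta=0$ from Appendix \ref{app:entry} gives (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
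Let $t=\lfloor\sqrt{\theta_0d}/2\rfloor$ and $\rho=\sqrt d/2$. Take a string of $td$ bits with weight $t+\sigma$, where $\sigma=\pm1$. Finding $\sigma$ requires $\Omega(t\sqrt d)$ quantum queries \cite{NW99}.

Index the coordinates by $0,\dots,d-1$, and form a list of $2td$ vectors. Each bit $1$ contributes $te_0+\rho e_1$, and each bit $0$ contributes the zero vector. Add $t$ copies of each of the vectors $-te_0+\rho e_1$, $\rho e_2,\dots,\rho e_{d-1}$ and $0$. For each $g$ in the list, put $e_0\pm g$ in class $+1$ and their negatives in class $-1$. An example query costs $O(1)$ bit queries.

We have $X^Ty/n=e_0$. The nonzero entries of $B$ are
\[
B_{00}=1+\frac{(2t+\sigma)t}{2d},\quad B_{11}=\frac{2t+\sigma}{8t},\quad B_{01}=B_{10}=\frac\sigma{4\sqrt d},\quad B_{jj}=\frac18\ \ (j\ge2).
\]
For large $d$ the set is $3$-regular. The residual of the weight vector $e_0$ shows that $\theta\le3t^2/(2d)\le\theta_0$. The leading $2\times2$ block of $B$ has determinant $D\in(0,1)$. For the fixed test point $z=\sqrt d\,e_1$ we get $\ip wz=-\sigma/(4D)$. A correct scheme therefore finds $\sigma$, so $P+T=\Omega(t\sqrt d)=\Omega(d\sqrt{\theta_0})$.
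\end{proof}

\end{document}
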